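# Exact-Diffusion Loses Linear Speedup on High-Dimensional Quadratics with Network-Independent Learning Rates

Claude

*Autonomous unpublished manuscript*

Abstract— **Exact-Diffusion and D-SGD both admit the steady-state error bound $\alpha\sigma^2/(n\mu)+O(\alpha^2)$ for every learning rate $\alpha\le 1/(4L)$. We ask whether the error of the network average actually falls like $1/n$ when $\alpha$ is held fixed. On quadratic costs, the variance of D-SGD always does. The error of Exact-Diffusion need not. For every $L\ge2\mu$ and $\alpha\le1/(4L)$, and for infinitely many $n$, we construct quadratic problems of dimension $n$ with a common minimizer on which Exact-Diffusion has speedup at most $n^{2\sqrt{\alpha\mu}}$, while D-SGD has speedup at least $n$. A guarantee for all quadratic problems and all positive semidefinite mixing matrices shows that this exponent, including the constant 2, is sharp as $\alpha\mu\to0$. Linear speedup also fails on large cubic Ramanujan graphs with the usual lazy weights, although their spectral gap is constant. The dimension has to grow in such examples, since the speedup in dimension $d$ is at least $n/d$.**

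## I. INTRODUCTION

Consider $n$ nodes that exchange messages over a graph in order to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Node $i$ sees only stochastic gradients of $f_i$, with variance at most $\sigma^2$. Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Two standard methods are D-SGD and Exact-Diffusion (ED) [2], also called NIDS [3] or D$^2$ [4]. ED removes the bias that heterogeneous data cause in D-SGD.

Yuan, Alghunaim and Yuan [1] proved that, for both methods and any $\alpha\le1/(4L)$, the network average $\bar x^k$ satisfies

$$\limsup_{k\to\infty}\mathbb E\|\bar x^k-x^\star\|^2\le\frac{\alpha\sigma^2}{n\mu}+O(\alpha^2).\tag{2}$$

The learning rate is independent of the network, but the remainder in (2) does not decay with $n$. In their simulations with $\alpha=1/(4L)$, the whole error of both methods decays roughly like $1/n$. Quadratic costs are the most favorable case in which to prove this stronger behavior, because the dynamics are linear and noise creates no bias.

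Earlier work does not separate the two methods in this respect. On a fixed network, their steady-state errors agree to first order in $\alpha$ [5]. The transient-time bounds for ED in [6], [7] depend on the spectral gap. Finer descriptions of the effect of topology are available for D-SGD [8]–[10]. The closest negative results that we know concern other algorithms. Reference [11] bounds the disagreement of gradient tracking from below in terms of the spectral gap, and [12] shows that push-pull can lose linear speedup on time-varying directed networks. Our networks are fixed and symmetric, and our lower bounds hold for the average itself.

This paper makes three contributions, summarized in Table I. First, we show that on quadratics the variance of D-SGD has full linear speedup, and that ED loses at most a factor $d$. Second, we construct quadratic problems with $d=n$ on which ED loses almost all of its speedup when $\alpha\mu$ is small. Third, we prove a matching guarantee. At $\alpha=1/(4L)$, the worst-case speedup exponent is $(1-o(1))\sqrt{\mu/L}$ as $L/\mu\to\infty$.

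**TABLE I:** Speedup $S$, defined in (5), on quadratic costs. Here $a=\alpha\mu$. The upper bounds refer to examples with $L\ge2\mu$ and $d=n$.

| METHOD | NETWORK | RANGE | SPEEDUP |
|---|---|---|---|
| D-SGD (Thm. 1) | any | all $n$ | $\ge n$ |
| ED (Thm. 1) | any | all $n$ | $\ge\max\{1,n/d\}$ |
| ED (Thm. 2) | cubic Ramanujan, lazy weights | large $n$ | $\le n^{3/4}$ |
| ED (Thm. 2) | cubic Ramanujan, chosen weights | large $n$, small $a$ | $\le(\log n)^C\,n^{2.05\sqrt a}$ |
| ED (Thm. 3) | constructed, dense | infinitely many $n$ | $\le n^{2\sqrt a}$ |
| ED (Thm. 4) | any | $n\ge3$, $a\le a_\varepsilon$ | $\ge c_\varepsilon\, n^{2(1-\varepsilon)\sqrt a}/\log n$ |

The mechanism is as follows. ED is a second-order recursion, so noise injected at one node travels as a weakly damped wave. On an expander the wave spreads over most nodes, and its $\ell_1$ norm approaches $\sqrt n$. Its entries cancel in the average, unless the local curvatures are correlated with their signs. With $n$ coordinates, this correlation can be arranged for every noise source at once. The effect is related to string instability [13] and to the dependence of hyperbolic $L^p$ spectra on $p$ [14].

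**Notations.** We write $a\triangleq\alpha\mu$ and $\mathbf W\triangleq W\otimes I_d$. The vectors $e_i$ form the standard basis. For $\mathbf x=\mathrm{col}\{x_1,\dots,x_n\}$ we put $\bar x=\frac1n\sum_ix_i$ and $\|\mathbf x\|_p=(\sum_i\|x_i\|^p)^{1/p}$, where $\|\cdot\|$ is Euclidean. Matrix norms are the induced ones, and $\log$ is natural. The positive constants $c,C$ may change between lines and depend only on their subscripted parameters. The constants $c_0,c_1$ are absolute.

## II. ALGORITHMS AND SETTING

### A. The two algorithms

Let $\mathbf g^k=\mathrm{col}\{\nabla f_i(x_i^k)+s_i^k\}$, where $s_i^k$ is the gradient noise, and let $\mathbf x^0$ be deterministic. D-SGD is

$$\mathbf x^{k+1}=\mathbf W(\mathbf x^k-\alpha\mathbf g^k).\tag{3}$$

Eliminating the auxiliary variables in [1, Eq. (3)] gives ED in the form

$$\mathbf x^{k+1}=\mathbf W\big(2\mathbf x^k-\mathbf x^{k-1}-\alpha(\mathbf g^k-\mathbf g^{k-1})\big),\tag{4}$$

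with $\mathbf x^{-1}=\mathbf x^0$ and $\mathbf g^{-1}=0$.

### B. Assumptions

We use the setting of [1], restricted to quadratics. The following assumptions and the bound $0<\alpha\le1/(4L)$ hold throughout.

**Assumption 1** (WEIGHTS). *The matrix $W$ is symmetric, doubly stochastic, primitive and positive semidefinite. Its second largest eigenvalue is denoted by $\lambda<1$.* ■

**Assumption 2** (QUADRATIC COSTS). *Each $f_i$ has a constant Hessian $H_i$ with $\mu I\preceq H_i\preceq LI$. We put $\mathbf H=\mathrm{diag}\{H_1,\dots,H_n\}$.* ■

**Assumption 3** (NOISE). *Given the past, $s_1^k,\dots,s_n^k$ are independent, have mean zero, and have second moments at most $\sigma^2$, where $\sigma>0$.* ■

### C. Speedup

Define the steady-state variance and the speedup by

$$\mathcal V\triangleq\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\|\bar x^k-\mathbb E\bar x^k\|^2,\qquad S\triangleq\frac{\alpha\sigma^2/\mu}{\mathcal V}.\tag{5}$$

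The leading term of (2) corresponds to $S=n$. For ED, the mean follows the noiseless recursion and converges to $x^\star$ [1, Thm. 1]. Hence $\mathcal V$ is the steady-state mean-square error. The same is true for D-SGD when the $f_i$ have a common minimizer.

Our lower bounds use *diagonal instances*. In these, $d=n$ and $f_i(x)=\frac12x^TH_ix$, where $H_i$ is diagonal with entries in $[\mu,2\mu]$. The noise is $s_i^k=\pm\sigma e_i$, with independent fair signs. All local costs are minimized at $0$.

## III. NOISE RESPONSE

### A. Transfer function of Exact-Diffusion

By linearity,

$$\mathbf x^k-\mathbb E\mathbf x^k=-\alpha\sum_{t<k}\mathbf G_{k-t}\mathbf s^t$$

for deterministic matrices $\mathbf G_k$. By (4), the series $\mathbf G=\sum_{k\ge1}\mathbf G_kq^k$ satisfies

$$(\mathbf I-\mathbf W\mathbf P)\mathbf G=q(1-q)\mathbf W,\qquad \mathbf P\triangleq q(2\mathbf I-\alpha\mathbf H)-q^2(\mathbf I-\alpha\mathbf H).\tag{6}$$

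Each $\mathbf G_k$ is symmetric, because $(\mathbf I-\mathbf{WP})^{-1}\mathbf W=\mathbf W(\mathbf I-\mathbf{PW})^{-1}$ for small $q$.

**Lemma 1** (ENERGY BOUND). *The matrices $\mathbf G_k$ decay geometrically, and $\sum_k\|\mathbf G_k\mathbf v\|^2\le\|\mathbf v\|^2/a$ for every $\mathbf v$.*

*Proof:* We use the energy identity of [1, App. I]. Let $\mathbf B=(\mathbf I-\mathbf W)^{1/2}$, $\mathbf v^1=\mathbf v$, $\mathbf y^0=0$, and

$$\mathbf z^k=\mathbf W\mathbf v^k,\quad\mathbf y^k=\mathbf y^{k-1}+\mathbf B\mathbf v^k,\quad\mathbf v^{k+1}=(\mathbf I-\alpha\mathbf H)\mathbf z^k-\mathbf B\mathbf y^k.$$

Eliminating $\mathbf y^k$ shows that $\mathbf z^k=\mathbf G_k\mathbf v$. With $\|\mathbf v\|_{\mathbf W}^2=\mathbf v^T\mathbf W\mathbf v$, expansion gives

$$\|\mathbf v^{k+1}\|_{\mathbf W}^2+\|\mathbf y^{k+1}\|^2=\|(\mathbf I-\alpha\mathbf H)\mathbf z^k\|^2+\|\mathbf y^k\|_{\mathbf W}^2.$$

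Since $\mathbf W^2\preceq\mathbf W$ and $\mathbf y^k$ lies in the range of $\mathbf B$,

$$\|\mathbf z^{k+1}\|^2+\|\mathbf y^{k+1}\|^2\le(1-a)^2\|\mathbf z^k\|^2+\lambda\|\mathbf y^k\|^2.$$

This proves the decay. Summing over $k$ and using $\|\mathbf z^1\|^2+\|\mathbf y^1\|^2\le\|\mathbf v\|^2$ proves the bound. ■

Thus (6) holds at $q=e^{-\mathrm i\omega}$, and we write $\mathbf G(\omega)$ for this value. An eigenvalue $h\in[a,1/4]$ of $\alpha\mathbf H$ gives the eigenvalue $P_h=1-\phi_h$ of $\mathbf P$, where

$$\phi_h=(1-q)\big(1-(1-h)q\big).$$

Put $\zeta_h=1/P_h$ and $r=2\sin(\omega/2)$. For real $\omega$, direct calculation gives $|P_h|^2=1+(1-h)(2-h)r^2\in[1,9]$ and

$$|P_h|^2(\zeta_h-1)=-r^2\Big[1-\tfrac32h+h^2+\tfrac12(1-h)r^2\Big]+\mathrm i\sin\omega\,\big[h+(1-h)r^2\big].\tag{7}$$

### B. Baseline speedup

Let $M_i^k$ be the sum of the $d\times d$ blocks in block column $i$ of $\mathbf G_k$, and put

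$$J_i\triangleq\max_{\xi\in\mathbb R^d,\ \|\xi\|=1}\ \sum_k\|M_i^k\xi\|^2.$$

By Assumption 3, the variance of $\bar x^k$ equals $\frac{\alpha^2}{n^2}\sum_i\sum_{t<k}\mathbb E\|M_i^{k-t}s_i^t\|^2$. Averaging over $k$ yields

$$\frac1S\le\frac a{n^2}\sum_{i=1}^nJ_i.\tag{8}$$

The same argument applies to D-SGD with its own impulse response.

**Theorem 1** (BASELINE). *D-SGD has $S\ge n$. Exact-Diffusion has $S\ge\max\{1,n/d\}$.*

*Proof:* The impulse response of D-SGD is $(\mathbf W(\mathbf I-\alpha\mathbf H))^{k-1}\mathbf W$. Its $\|\cdot\|_1$ norm is at most $(1-a)^{k-1}$, so $J_i\le1/a$.

For ED, Lemma 1 and the Cauchy–Schwarz inequality give $J_i\le n/a$. Lemma 1 and the symmetry of $\mathbf G_k$ also give

$$\sum_iJ_i\le\sum_k\|\mathbf G_k(\mathbf 1\otimes I_d)\|_F^2\le nd/a.$$

All three claims now follow from (8). ■

## IV. LOSS OF LINEAR SPEEDUP IN EXACT-DIFFUSION

In this section $L\ge2\mu$, so $a\le1/8$.

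### A. Reduction to a resolvent

For $d=1$ and $H_i\equiv\mu$, the transfer function is

$$G^0(\omega)=q(1-q)\,\zeta_a(\zeta_aI-W)^{-1}W.\tag{9}$$

The next lemma turns a large $\ell_1$ norm of this matrix into a large error.

**Lemma 2** (REDUCTION). *For every $W$ with $n\ge3$, there is a diagonal instance on which ED satisfies*

$$S^{-1/2}\ge\frac{c\,a^2}{\sqrt n\log^4n}\cdot\frac1n\sum_{i=1}^n\max_{\omega\in[a,1]}\frac{\|G^0(\omega)e_i\|_1}{\omega}-\frac C{n^2}.\tag{10}$$

*Proof:* Fix $i$, and let $\omega_i$ attain the maximum. By selecting entries according to the sign of their real or imaginary part, we find a diagonal $0/1$ matrix $F$ with

$$|\mathbf 1^TFG^0(\omega_i)e_i|\ge\tfrac14\|G^0(\omega_i)e_i\|_1.$$

By (6), the scalar problem with curvatures $\mu(1+\theta F_{jj})$ has transfer function

$$G^\theta=(I+\theta aG^0F)^{-1}G^0.$$

*Step 1: analyticity.* By (7), $\mathrm{Im}\,\zeta_a(\omega_i)\ge a\omega_i/18$. Consider complex $\omega$ with $|\omega-\omega_i|\le2c_0a$, where $c_0$ is small. Since $a\le\omega_i$, we have $|P_a|\ge1/2$, $|1-q|\le C\omega_i$ and $|d\zeta_a/d\omega|\le C\omega_i$. Therefore $\mathrm{Im}\,\zeta_a(\omega)\ge a\omega_i/36$, and (9) gives $\|G^0(\omega)\|\le C/a$. For a small $c_1\le1$, the function

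$$g(t_1,t_2)=\frac a{\sqrt n}\,\mathbf 1^TG^{c_1t_2}(\omega_i+c_0at_1)\,e_i$$

is thus analytic and bounded by $C$ on $|t_1|,|t_2|\le2$.

*Step 2: the derivative.* At $\theta=0$ we have $\partial_\theta G^\theta=-aG^0FG^0$. Moreover,

$$\mathbf 1^TG^0=\frac q{1-(1-a)q}\mathbf 1^T,$$

and at $\omega_i$ this scalar has modulus at least $1/(2\omega_i)$. Hence

$$|\partial_{t_2}g(0,0)|\ge\frac{c\,a^2}{\sqrt n}\,\frac{\|G^0(\omega_i)e_i\|_1}{\omega_i}.\tag{11}$$

*Step 3: from the derivative to an integral.* Let $g_N$ be the Taylor polynomial of $g$ of degree $N=\lceil2\log_2n\rceil$ in each variable. Cauchy's estimates give $|g-g_N|\le C/n^2$ on $[0,1]^2$. At $0$, the $k$-th orthonormal Legendre polynomial on $[0,1]$ has modulus $\sqrt{2k+1}$, and its derivative has modulus $k(k+1)\sqrt{2k+1}$. Expanding $g_N$ in products of these polynomials gives

$$|\partial_{t_2}g(0,0)|\le(N+1)^4\big(\|g\|_{L^2([0,1]^2)}+C/n^2\big).\tag{12}$$

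By Parseval's identity, the scalar problem has $J_i(\theta)=\frac1\pi\int_0^\pi|\mathbf 1^TG^\theta(\omega)e_i|^2d\omega$. Some $\theta_i\in[0,c_1]$ therefore satisfies

$$\frac anJ_i(\theta_i)\ge c\,\|g\|^2_{L^2([0,1]^2)}.\tag{13}$$

*Step 4: assembly.* Use the scalar problem built for node $i$ as coordinate $i$ of a diagonal instance. The coordinates decouple, and coordinate $i$ receives noise only from node $i$. Thus

$$\frac1S=\frac1n\sum_i\frac anJ_i(\theta_i)\ge\Big(\frac1n\sum_i\sqrt{aJ_i(\theta_i)/n}\Big)^2.$$

Combining this with (11)–(13) proves (10). ■

### B. Cubic expanders

A *cubic Ramanujan graph* is a connected 3-regular multigraph whose adjacency matrix $A$ has all eigenvalues other than $\pm3$ in $[-\sqrt8,\sqrt8]$. Such graphs exist for every even $n$ [15]. We write points of the open upper half-plane as

$$z=\sqrt8\cosh(\rho+\mathrm i\chi),\qquad\rho>0,\quad0<\chi<\pi.$$

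**Lemma 3** (RAMANUJAN RESOLVENT). *Let $A$ be cubic Ramanujan with $n\ge4$, let $N\ge2$ be an integer, and let $\rho_0\le1$. Let $\Gamma$ be an arc on which $1/(4\log n)\le\rho\le\rho_0$ and $\chi$ varies by at least $\pi/N$. For every $i$, some $z\in\Gamma$ satisfies*

$$\sum_{j\ne i}\big|[(zI-A)^{-1}]_{ji}\big|\ge c_N\,n^{1/2-\rho_0/\log2}(\log n)^{-4N}.$$

*Proof:* See Appendix I. ■

**Theorem 2** (SPARSE NETWORKS). *Let $L\ge2\mu$, let $A$ be any cubic Ramanujan graph on $n$ nodes, and put $W=I-\tau(3I-A)$.*

*(i) If $\tau=1/6$ and $n$ is sufficiently large in terms of $a$, then ED has $S\le n^{3/4}$ on some diagonal instance.*

*(ii) There are absolute constants $a_0,n_0,C$ such that, if $a\le a_0$, $n\ge n_0$ and $\tau=3\min\{a,a^2\log^2n\}$, then on some diagonal instance ED has*

$$S\le(\log n)^C\,n^{2.05\sqrt a}.$$

*Proof:* Assumption 1 holds for $0<\tau\le1/6$. Put $z(\omega)=3+(\zeta_a-1)/\tau$. By (9), the off-diagonal entries of $G^0$ are those of $q(1-q)\zeta_a^2\tau^{-1}(zI-A)^{-1}$. Suppose that Lemma 3 applies to an arc traced by $z(\omega)$ with $\omega\in[a,1]$. Then Lemma 2 gives

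$$S^{-1/2}\ge c_N\,\frac{a^2}\tau\,n^{-\rho_0/\log2}(\log n)^{-4N-4}-\frac C{n^2}.\tag{14}$$

(i) For $\omega=1/4$ and $a\le1/8$, formula (7) gives $2.6\le\mathrm{Re}\,z\le2.73$ and $0<\mathrm{Im}\,z\le0.25$. The ellipse $\rho=\frac38\log2$ has semi-axes larger than $2.92$ and $0.74$, so this point is strictly inside it. A short arc around the point therefore has $0<\min\rho\le\rho_0:=\max\rho<\frac38\log2$.

The angle $\chi$ is not constant on this arc. Otherwise the whole analytic curve $z(\omega)$ would lie on the hyperbola

$$\frac{(\mathrm{Re}\,z)^2}{\cos^2\chi}-\frac{(\mathrm{Im}\,z)^2}{\sin^2\chi}=8,$$

which does not contain $z(0)=3$. The arc is independent of $n$, so (14) proves the claim for large $n$.

(ii) Put $\omega_*=\min\{\sqrt a,a\log n\}$ and $\vartheta=\omega_*+a/\omega_*$. Then

$$\tau=3\omega_*^2,\qquad\frac{a^2}\tau\ge\frac1{3\log^2n},\qquad\frac1{\log n}\le\vartheta\le2\sqrt a+\frac1{\log n}.$$

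For $\omega=\beta\omega_*$ with $1\le\beta\le1+\eta$, formula (7) gives

$$\mathrm{Re}\,z=3-\tfrac13\beta^2+O(a),\qquad\mathrm{Im}\,z=\tfrac13\vartheta\,\big(1+O(a+\eta)\big).$$

As $\eta$, $a$ and $1/n$ tend to zero, $z\to8/3$. Hence $\rho\to0$ and $\sin\chi\to1/3$. Since $\mathrm{Im}\,z=\sqrt8\sinh\rho\sin\chi$, we obtain $\rho/\vartheta\to1/\sqrt8=0.3535\ldots$

Fix $\eta,a_0,n_0$ so that $\vartheta/4\le\rho\le0.355\,\vartheta$ on the arc. With $\eta$ fixed, its endpoints approach distinct points of $(0,\sqrt8)$ as $a,1/n\to0$. After decreasing $a_0$ and increasing $n_0$, we may therefore take $N$ to be an absolute constant. Apply (14) with $\rho_0=0.355\,\vartheta$, and note that $4\cdot0.355/\log2<2.05$. ■

**Remark 1** (GAP AND LEARNING RATE). In part (i), $W$ is the lazy random walk and $1-\lambda>0.028$. A constant spectral gap therefore does not ensure linear speedup. Small learning rates do not ensure it uniformly over $W$ either: when $\alpha\mu\le1/\log^2n$, the speedup in part (ii) is at most polylogarithmic. ■

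### C. The sharp exponent

To replace $2.05$ by $2$, and to cover every $\alpha\le1/(4L)$, we discretize hyperbolic surfaces.

**Lemma 4** (HYPERBOLIC RESOLVENT). *There are symmetric matrices $D_m$ of sizes $n=n_m\to\infty$, with zero row sums and negative off-diagonal entries, that have the following property. Every nondegenerate arc in the open first quadrant contains a point $\nu$ such that, along a subsequence,*

$$\frac1n\sum_i\Big\|\big((\nu^2-\tfrac14)I+D_m\big)^{-1}e_i\Big\|_1\ge n^{1/2-\mathrm{Re}\,\nu-o(1)}.$$

*Proof:* See Appendix II. ■

**Theorem 3** (SPEEDUP CEILING). *Fix $L\ge2\mu$ and $\alpha\le1/(4L)$. For infinitely many $n$, there are a matrix $W$ satisfying Assumption 1 and a diagonal instance on which ED has*

$$S\le n^{2\sqrt{\alpha\mu}}.$$

*On the same instance, the steady-state mean-square error of D-SGD is at most $\alpha\sigma^2/(n\mu)$.*

*Proof:* Define $\omega_*\in(a,1/2)$ by $2\sin(\omega_*/2)=\sqrt a$. Set

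$$\tau=\frac{2a}{\cos2\omega_*},\qquad W=(I+\tau D_m)^{-1}.$$

This matrix is symmetric and positive definite, and $W\mathbf 1=\mathbf 1$. Its entries are positive, since it is the inverse of an irreducible M-matrix. Formula (9) becomes

$$G^0(\omega)=\frac{q(1-q)}\tau\Big(\frac{\phi_a}\tau I+D_m\Big)^{-1}.$$

For $\omega$ near $\omega_*$, define $\nu(\omega)$ by $\nu^2-\frac14=\phi_a/\tau$ and $\mathrm{Re}\,\nu>0$. At $\omega_*$ we have $1-(2-a)q+q^2=0$, so $\phi_a=-aq^2$. It follows that

$$\nu(\omega_*)=\tfrac12(\sin2\omega_*+\mathrm i\cos2\omega_*),\qquad\mathrm{Re}\,\nu(\omega_*)<\sqrt a.$$

Apply Lemma 4 to a short arc of $\nu(\omega)$ on which $\mathrm{Re}\,\nu<\sqrt a$. Lemma 2 then gives $S\le n^{2\mathrm{Re}\,\nu+o(1)}$ along a subsequence, which proves the first claim. The second is Theorem 1. ■

**Remark 2** (THE REMAINDER IN (2)). Even for quadratics, the remainder cannot be replaced by $C_{\alpha,\mu,L}\,\sigma^2n^{-b}$ with $b>2\sqrt{\alpha\mu}$. The matrix in Theorem 3 is dense and is chosen after $\alpha$. This order is legitimate, because a network-independent learning rate has to serve every admissible $W$. ■

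**Remark 3** (DIMENSION). Take the example of Theorem 3 with $d$ nodes. Replace each node by $m$ copies with independent noises, and use the weights $W\otimes\frac1m\mathbf 1\mathbf 1^T$. The dynamics are unchanged except that the noise variance is divided by $m$. With $n=md$, this gives $S\le(n/d)\,d^{2\sqrt a}$. The bound $n/d$ in Theorem 1 is thus nearly attained for small $a$. ■

## V. A MATCHING GUARANTEE FOR EXACT-DIFFUSION

The proof for D-SGD in Theorem 1 used stability in $\ell_1$. ED retains stability in $\ell_p$ for $p$ slightly below $2$, and this range of $p$ determines its speedup.

**Lemma 5** ($\ell_p$ STABILITY). *For each $\varepsilon\in(0,1)$ there are $\delta_0\in(0,1)$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $a\le\delta_0$ and $\omega\in(0,\pi]$, and put*

$$\delta(\omega)=\min\{\delta_0,\ (1-\varepsilon)(\omega+a/\omega)\},\qquad p=\frac2{1+\delta(\omega)}.$$

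*Then $\|\mathbf G(\omega)\|_p\le C_\varepsilon/(a+\omega^2)$.*

*Proof:* See Appendix III. ■

**Theorem 4** (GUARANTEED SPEEDUP). *For each $\varepsilon\in(0,1)$ there are $a_\varepsilon,c_\varepsilon>0$ such that, under Assumptions 1–3, for all $d$, all $n\ge3$ and all $a\le a_\varepsilon$, ED has*

$$S\ge c_\varepsilon\,\frac{n^{2(1-\varepsilon)\sqrt a}}{\log n}.\tag{15}$$

*If $a\le a_{1/2}$ and $n$ exceeds an absolute constant, then also*

$$S\ge c\Big(\frac{\mu\log n}{L\log\log n}\Big)^2.\tag{16}$$

*Proof:* Take $a_\varepsilon=\delta_0^2/4$, so that $\delta(\omega)\ge2(1-\varepsilon)\sqrt a$. Let $\xi$ attain the maximum in $J_i$, and put $\mathbf z=\mathbf G(\omega)(e_i\otimes\xi)$. By Parseval's identity, Hölder's inequality and Lemma 5,

$$\frac anJ_i=\frac a{\pi n}\int_0^\pi\Big\|\sum_jz_j\Big\|^2d\omega\le C_\varepsilon\int_0^\pi\frac{a\,n^{-\delta(\omega)}}{(a+\omega^2)^2}\,d\omega\le\frac{C_\varepsilon}{\sqrt a}\,n^{-2(1-\varepsilon)\sqrt a}.\tag{17}$$

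With (8), this proves (15) when $\sqrt a\log n\ge1$. Otherwise (15) follows from $S\ge1$.

For (16), take $\varepsilon=1/2$ and $\Lambda=\log n/(6\log\log n)$. For $\omega\le a\Lambda$ and large $n$, we have $n^{-\delta(\omega)}\le\log^{-3}n$. These frequencies contribute at most $C/\log^2n$ to (17). For the others, sum the block rows of (6) to get

$$(1-q)\sum_jz_j=q\xi-q\alpha\sum_jH_jz_j.$$

Hence $\|\sum_jz_j\|^2\le C\omega^{-2}(1+n\alpha^2L^2\|\mathbf z\|^2)$. Lemma 1 gives $\int_0^\pi\|\mathbf z\|^2d\omega\le\pi/a$. The frequencies $\omega>a\Lambda$ therefore contribute at most $C/(n\Lambda)+CL^2/(\mu\Lambda)^2$, and (16) follows. ■

Bound (16) shows that the logarithmic factor in Theorem 2(ii) cannot be dropped. Theorems 3 and 4 together give the main conclusion.

**Corollary 1** (WORST-CASE EXPONENT). *Fix $L\ge2\mu$ and $\alpha\le1/(4L)$. Let $S_n$ be the infimum of the speedup of ED over all $n$-node problems that satisfy Assumptions 1–3, in any dimension. Then*

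$$(2-o(1))\sqrt{\alpha\mu}\ \le\ \liminf_{n\to\infty}\frac{\log S_n}{\log n}\ \le\ 2\sqrt{\alpha\mu},$$

*where $o(1)\to0$ as $\alpha\mu\to0$, uniformly in $L/\mu$.* ■

## VI. CONCLUSION

D-SGD and Exact-Diffusion share the bound (2), but at a fixed learning rate they scale very differently on high-dimensional quadratics. The variance of D-SGD has speedup at least $n$. For $L\ge2\mu$, the worst-case speedup exponent of ED is asymptotic to $2\sqrt{\alpha\mu}$ as $\alpha\mu\to0$. Our examples use noise directions that differ between nodes, and we have not optimized how large $n$ must be. The exact exponent at a given value of $\alpha\mu$ remains open.

## APPENDIX I: PROOF OF LEMMA 3

*Distances.* Let $k_j$ be the graph distance from $i$ to $j$, and let $\bar k$ be its mean over $j\ne i$. We use a standard Chebyshev polynomial argument; compare [16]. For $k\ge1$, the vector $(3I+A)T_{k-1}(A/\sqrt8)e_i$ vanishes wherever $k_j>k$. Its component along $\mathbf 1$ has entries at least $\frac6n2^{(k-3)/2}$, and its orthogonal component has norm at most $6$. Hence at most $8n^22^{-k}$ nodes have $k_j>k$. Summing over $k$ gives

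$$\bar k\le\log_2n+C.\tag{18}$$

*A subharmonic function.* Put $t=e^{-\rho-\mathrm i\chi}$ and

$$K(t)=(1-2t^2)\big((1+t^2)I-tA/\sqrt2\big)^{-1},\qquad(zI-A)^{-1}=\frac{t\,K(t)}{\sqrt2\,(1-2t^2)}.\tag{19}$$

An eigenvalue $\sqrt8\cos\varphi$ of $A$ contributes the denominator $(1-te^{\mathrm i\varphi})(1-te^{-\mathrm i\varphi})$. The eigenvalues $\pm3$ contribute $(1\mp\sqrt2t)(1\mp t/\sqrt2)$. Thus $K$ is analytic in the unit disc, and $\|K(t)\|\le C(1-|t|)^{-2}$.

The Taylor series of $K_{ji}$ starts with $2^{-k_j/2}(A^{k_j})_{ji}\,t^{k_j}$, and $(A^{k_j})_{ji}\ge1$. Therefore

$$U(t)=\frac1{n-1}\sum_{j\ne i}\log\big|K_{ji}(t)/t^{k_j}\big|$$

is subharmonic, and (18) gives $U(0)\ge-\frac12\log n-C$. On the circle $|t|=e^{-1/(4\log n)}$, Jensen's inequality gives

$$U(t)\le\frac12\log\frac{\|K(t)\|^2}{n-1}+\frac{\bar k}{4\log n}\le-\tfrac12\log n+2\log\log n+C\triangleq M.$$

By the maximum principle, $U\le M$ inside this circle as well.

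*Reflection.* In the $t$-plane, $\Gamma$ has a subarc that lies in a sector of angle $\pi/N$ and joins its two sides. Reflections in these sides generate a group of $2N$ isometries. The images of the subarc form a closed curve around $0$. Apply the maximum principle to the sum of the $2N$ corresponding copies of $U$. This gives

$$2N\,U(0)\le\max_\Gamma U+(2N-1)M.$$

Some $t$ on the arc therefore has $U(t)\ge-\frac12\log n-4N\log\log n-C_N$. By the AM–GM inequality,

$$\sum_{j\ne i}|K_{ji}(t)|\ge(n-1)\,e^{U(t)-\rho_0\bar k}.$$

The claim follows from (18), (19) and $|t|\ge1/e$. ■

## APPENDIX II: PROOF OF LEMMA 4

We use four published facts. Here $\Delta\ge0$ is the Laplace–Beltrami operator.

- **(F1)** Some closed hyperbolic surface $X$ has connected finite covers $X_m$ whose areas $V_m$ tend to infinity and whose first nonzero eigenvalues $\lambda_1(X_m)$ tend to $1/4$ [17, Thm. 1.8].
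- **(F2)** The surface $X$ has finite partitions into measurable cells of equal area and arbitrarily small diameter [18].
- **(F3)** For a 1-Lipschitz function $\psi$ and $\beta\ge0$, we have $\|e^{\beta\psi}e^{-t\Delta}e^{-\beta\psi}\|_{L^2\to L^2}\le e^{\beta^2t}$ [19].
- **(F4)** Let $u_m$ be subharmonic and locally uniformly bounded above. The upper semicontinuous regularization of $\limsup u_m$ is subharmonic and equals $\limsup u_m$ outside a polar set. A nondegenerate arc is not polar [20, Ch. 3].

*Construction.* Partition $X$ into cells of equal area and diameter at most $t^2$, and lift the cells to $X_m$. Let $t=t_m\to0$ so slowly that the number $n$ of lifted cells satisfies $\log n/\log V_m\to1$. Let $Q$ be the compression of $e^{-t\Delta}$ to the functions that are constant on cells. It is a symmetric stochastic matrix with positive entries. Set $D_m=(I-Q)/t$. Its nonzero eigenvalues are at least $(1-e^{-t\lambda_1(X_m)})/t$, which tends to $1/4$.

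Choose a point in each cell, and let $\psi_{ij}$ be the distance between the points of cells $i$ and $j$. A ball of radius $R$ has area at most $\pi e^R$. Hence, uniformly in $i$,

$$\frac1n\sum_j\psi_{ij}\ge(1-o(1))\log n.\tag{20}$$

*Upper bounds.* For $\mathrm{Re}\,\nu>0$, the point $z=\nu^2-\frac14$ avoids $(-\infty,-\frac14]$. On each compact subset of this half-plane, $K(\nu)=z(zI+D_m)^{-1}$ is analytic and uniformly bounded for large $m$. The singularity at $z=0$ is removable, with $K(1/2)=\frac1n\mathbf 1\mathbf 1^T$. Define the subharmonic functions

$$u_m(\nu)=\frac12+\frac1{n^2\log n}\sum_{i,j}\log|K_{ji}(\nu)|.$$

Then $u_m(1/2)=-1/2$. Jensen's inequality, applied to each column, gives $u_m\le o(1)$ locally uniformly.

Now suppose that $\beta>0$ and $\beta^2<\mathrm{Re}\,z$. Fix $i$, and let $E=\mathrm{diag}_j\{e^{\beta\psi_{ij}}\}$. By (F3), $\|EQE^{-1}\|\le e^{\beta^2t+2\beta t^2}$. A Neumann series gives

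$$\|EKe_i\|\le\frac{t|z|}{1+t\,\mathrm{Re}\,z-e^{\beta^2t+2\beta t^2}}=O(1).$$

Apply Jensen's inequality to the vectors $EKe_i$ and use (20). This gives $u_m(\nu)\le-\beta+o(1)$. The regularized limit superior $u$ of (F4) therefore satisfies

$$u(1/2)\ge-\tfrac12,\qquad u(\nu)\le-\sqrt{\max\{\mathrm{Re}(\nu^2)-\tfrac14,\,0\}}.$$

*The upper bounds determine $u$.* Let $v=u+\mathrm{Re}\,\nu$. This function is subharmonic. It satisfies $v\le\mathrm{Re}\,\nu$ everywhere, and $v\le1/2$ on the positive real axis. The Phragmén–Lindelöf principle in each of the two quadrants gives $v\le1/2$. The same principle in the half-plane then gives $v\le0$. Since $v(1/2)\ge0$, the maximum principle forces $v\equiv0$.

By (F4), every nondegenerate arc contains a point with $\limsup u_m(\nu)=-\mathrm{Re}\,\nu$. The AM–GM inequality gives

$$\frac1n\sum_i\|K(\nu)e_i\|_1\ge n^{1/2+u_m(\nu)}.$$

Dividing by the nonzero constant $|z|$ completes the proof. ■

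## APPENDIX III: PROOF OF LEMMA 5

Write $\delta=\delta(\omega)$ and $\mathbf u=\mathbf P\mathbf G\mathbf v$. Since $|P_h|\ge1$, we have $\|\mathbf G\mathbf v\|_p\le\|\mathbf u\|_p$. Normalize so that $\|\mathbf u\|_p=1$. It suffices to show $\|\mathbf v\|_p\ge c_\varepsilon(a+\omega^2)$.

By (6), $(\mathbf P^{-1}-\mathbf W)\mathbf u=q(1-q)\mathbf W\mathbf v$. Pair this equation with the vector $\mathbf u^\sharp$ whose blocks are $u_j^\sharp=\|u_j\|^{p-2}u_j$, with $0^\sharp=0$. Hölder's inequality and $\|\mathbf W\|_p\le1$ give

$$|\zeta-1+\mathcal D|\le\omega\|\mathbf v\|_p,\tag{21}$$

where $\zeta=(\mathbf u^\sharp)^*\mathbf P^{-1}\mathbf u$ and

$$\mathcal D=(\mathbf u^\sharp)^*(\mathbf I-\mathbf W)\mathbf u=\frac12\sum_{j,k}w_{jk}(u_j^\sharp-u_k^\sharp)^*(u_j-u_k).$$

The blocks of $\mathbf P^{-1}$ are normal, so $\zeta$ lies in the convex hull of $\{\zeta_h:a\le h\le1/4\}$.

Define $\ell(z)=\delta\,\mathrm{Re}\,z+\sqrt{1-\delta^2}\,\mathrm{Im}\,z$, so that $\ell(z)\le|z|$. We claim that $\ell(\mathcal D)\ge0$. This is a vector form of the sector inequality of Liskevich and Perelmuter [21], and we include the proof.

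A summand of $\mathcal D$ with $u_j=0$ or $u_k=0$ is real and nonnegative. Otherwise, rescale the pair so that $\|u_j\|=e^{t/p}$ and $\|u_k\|=e^{-t/p}$. With $b=u_j^*u_k$, we have $|b|\le1$ and

$$\tfrac12(u_j^\sharp-u_k^\sharp)^*(u_j-u_k)=\cosh t-\cosh(\delta t)\,\mathrm{Re}\,b+\mathrm i\sinh(\delta t)\,\mathrm{Im}\,b.$$

By the Cauchy–Schwarz inequality, the value of $\ell$ at this number is at least $\delta\cosh t-(\delta^2+\sinh^2\delta t)^{1/2}$. This is nonnegative because $|\sinh\delta t|\le\delta|\sinh t|$. The claim follows, and (21) gives

$$\omega\|\mathbf v\|_p\ge\min_{a\le h\le1/4}\ell(\zeta_h-1).\tag{22}$$

We choose a small $\eta$ depending on $\varepsilon$, and then a small $\delta_0\le\eta$.

*Case $\omega\le\eta$.* By (7) and $\delta\omega^2\le(1-\varepsilon)\omega(a+\omega^2)$,

$$\begin{aligned}|P_h|^2\ell(\zeta_h-1)&\ge\sqrt{1-\delta^2}\,\sin\omega\,\big(a+(1-a)r^2\big)-\delta r^2(1+r^2/2)\\&\ge(1-\tfrac\varepsilon4)\,\omega(a+\omega^2)-(1+\tfrac\varepsilon4)\,\delta\omega^2\\&\ge\tfrac\varepsilon2\,\omega(a+\omega^2).\end{aligned}$$

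Thus (22) gives $\|\mathbf v\|_p\ge\varepsilon(a+\omega^2)/18$.

*Case $\eta\le\omega\le3\pi/4$.* Here $\mathrm{Im}\,\zeta_h\ge c_\eta$ by (7), and $|\zeta_h-1|\le2$. For small $\delta_0$, the right side of (22) is at least $c_\eta/2$.

*Case $\omega\ge3\pi/4$.* Here $\mathrm{Re}\,P_h\le-1$, so $\mathrm{Re}\,\zeta\le-1/9$. Assumption 1 gives $\|2\mathbf W-\mathbf I\|_2\le1$ and $\|2\mathbf W-\mathbf I\|_1\le3$. Riesz–Thorin interpolation then gives $\|2\mathbf W-\mathbf I\|_p\le3^\delta\le10/9$ for small $\delta_0$. Hence

$$\mathrm{Re}(1-\mathcal D)=\mathrm{Re}\,(\mathbf u^\sharp)^*\mathbf W\mathbf u\ge-1/18,$$

and (21) yields $\omega\|\mathbf v\|_p\ge1/18$. ■

## REFERENCES

[1] H. Yuan, S. A. Alghunaim, and K. Yuan, "Achieving linear speedup with network-independent learning rates in decentralized stochastic optimization," in *IEEE CDC*, 2023.

[2] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning, Part I," *IEEE Trans. Signal Process.*, vol. 67, 2019.

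[3] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] H. Tang, X. Lian, M. Yan, C. Zhang, and J. Liu, "D$^2$: Decentralized training over decentralized data," in *ICML*, 2018.

[5] K. Yuan, S. A. Alghunaim, B. Ying, and A. H. Sayed, "On the influence of bias-correction on distributed stochastic optimization," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] K. Huang and S. Pu, "Improving the transient times for distributed stochastic gradient methods," arXiv:2105.04851.

[7] K. Yuan, S. A. Alghunaim, and X. Huang, "Removing data heterogeneity influence enhances network topology dependence of decentralized SGD," arXiv:2105.08023.

[8] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap (extended): The role of the topology in decentralized learning," arXiv:2301.02151.

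[9] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[10] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154.

[11] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958.

[12] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic push-pull over time-varying digraphs," arXiv:2610.32422.

[13] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[14] E. B. Davies, B. Simon, and M. Taylor, "$L^p$ spectral theory of Kleinian groups," *J. Funct. Anal.*, vol. 78, 1988.

[15] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *SIAM J. Comput.*, vol. 47, 2018.

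[16] E. Lubetzky and Y. Peres, "Cutoff on all Ramanujan graphs," *Geom. Funct. Anal.*, vol. 26, 2016.

[17] L. Louder and M. Magee, with an appendix by W. Hide and M. Magee, "Strongly convergent unitary representations of limit groups," arXiv:2210.08953.

[18] G. Gigante and P. Leopardi, "Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces," *Discrete Comput. Geom.*, vol. 57, 2017.

[19] E. B. Davies, "Heat kernel bounds, conservation of probability and the Feller property," *J. Anal. Math.*, vol. 58, 1992.

[20] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[21] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.
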